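# On negation in learning with LAD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classifiers in the logical analysis of data (LAD) are disjunctions of short terms, in which each feature may appear with or without negation. Negation multiplies the number of cubic terms by eight, so counting suggests that it adds three bits of capacity per term. We prove that it adds $\log_2 3$ bits per term, asymptotically. If the number $n$ of features is sufficiently large in terms of $t$, then DNFs with $t$ cubic terms have VC dimension $t\log_2\frac{en^3}{2t}+o(t)$, while those without negation have VC dimension $t\log_2\frac{en^3}{6t}+O(\log 2t)$. The upper bound rests on a Turán-type theorem for sets of cubic terms.

## 1 Introduction

Consider a table of observations with binary features, each observation labelled true or false. The logical analysis of data, developed by Crama, Hammer and Ibaraki [1], explains the labels by a disjunctive normal form (DNF). A term of the DNF may ask for a feature to be present or to be absent. Allowing both requests enlarges the hypothesis set, and with it the ability to fit arbitrary labels. We ask by how much.

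Jothishwaran, Srivastava, Singla and Gangopadhyay [2] studied overfitting in LAD through the Vapnik–Chervonenkis (VC) dimension of DNFs with a small number $t$ of cubic terms. Their upper bound counts all eight sign patterns on each triple of features. The best earlier lower bound that we know is due to Littlestone [3], and it uses no negation at all. These bounds determine the dimension up to $O(t)$, and the entire effect of negation lies inside that error. For DNFs with arbitrarily many cubic terms, Ilinca and Kahn [4] showed that almost every representable function becomes monotone after some variables are complemented. Thus one could plausibly expect either eight useful terms per triple or only one.

In this article we show that the answer is three. Terms with exactly one negated literal suffice for the lower bound. The upper bound applies to every sample and every mixture of sign patterns. Together they determine the term linear in $t$ in the VC dimension.

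## 2 Partially defined Boolean functions and cubic DNFs

Let $\mathcal B=\{0,1\}$ and $[n]=\{1,\dots,n\}$. We write $\log$ for $\log_2$. A *literal* is a variable or its negation, and a *cubic term* is a conjunction of literals of three distinct variables. There are $8\binom n3<2n^3$ cubic terms in $n$ variables.

**Definition 2.1.** The hypothesis set $\mathcal H_n^{(t)}$ consists of the disjunctions of $t$ distinct cubic terms in $n$ variables. Its subset $\mathcal M_n^{(t)}$ consists of those without negated literals.

A *sample* is a set $\Omega\subseteq\mathcal B^n$. Each $Y\subseteq\Omega$ gives a partially defined Boolean function with true points $Y$ and false points $\Omega\setminus Y$. The *support* of a term is the set of points of $\Omega$ that satisfy it. If $|\Omega|=N$, we also regard the features as $n$ *columns* in $\mathcal B^N$. Boolean functions act on columns coordinatewise.

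## 3 The VC dimension and earlier estimates

**Definition 3.1.** A hypothesis set $\mathcal H$ *shatters* $\Omega$ if every partially defined function $(Y,\Omega\setminus Y)$ has an extension in $\mathcal H$. The largest size of a shattered sample is $d_{\rm vc}(\mathcal H)$.

Counting the hypotheses, as in [2], gives

$$d_{\rm vc}(\mathcal M_n^{(t)})\le t\log\frac{en^3}{6t},\qquad d_{\rm vc}(\mathcal H_n^{(t)})\le t\log\frac{8en^3}{6t}.\tag{1}$$

Littlestone [3] proved the lower bound $3t\lfloor\log(n/r)\rfloor$ for monotone DNFs whenever $r\le n$ and $\binom r3\ge t$. This quantity never exceeds $t\log\frac{n^3}{6t}$. For $t=1$ and large $n$, it already exceeds the value $\lfloor\log(n-2)+1\rfloor$ conjectured in [2].

Besides standard facts about entropy, we use Janson's inequality.

**Theorem 3.2** ([5, Theorem 2.14]). *Select the elements of a finite set independently, with arbitrary probabilities. For each $A$ in a family of subsets, let $I_A$ indicate that all of $A$ is selected. Put $Z=\sum_A I_A$ and $\Delta=\sum_{A\cap A'\ne\emptyset}\mathbb E I_AI_{A'}$, where the pairs are ordered and $A=A'$ is allowed. Then, for $0\le u\le\mathbb EZ$,*

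$$\Pr[Z\le\mathbb EZ-u]\le\exp(-u^2/2\Delta).$$

## 4 Shattering with cubic DNFs

Let $m=3t$, and let $g$ be one of

$$g^+=\bigvee_{i=1}^t z_{3i-2}z_{3i-1}z_{3i},\qquad g^-=\bigvee_{i=1}^t z_{3i-2}z_{3i-1}\bar z_{3i}.$$

Let $\Gamma$ be the group of input permutations that preserve $g$. Its order is $6^tt!$ for $g^+$ and $2^tt!$ for $g^-$. We shall shatter about $\log(n^m/|\Gamma|)$ points, so the gain from negation comes from the smaller symmetry group.

A list of columns *generates* $y$ if $y=g(x_1,\dots,x_m)$ for $m$ different entries of the list. We begin with the standard block construction, as in [3].

**Lemma 4.1.** *Partition $[N]$ into $\Omega_1,\dots,\Omega_m$, and let $\mathcal A_k\subseteq\mathcal B^{\Omega_k}$. Some list of $\sum_k|\mathcal A_k|$ columns generates all of $\mathcal A_1\times\dots\times\mathcal A_m$.*

**Proof.** For each $k$, fix values of the other inputs that reduce $g$ to $z_k$ or $\bar z_k$. For $a\in\mathcal A_k$, take the column that equals $a$ or $\bar a$ on $\Omega_k$, accordingly. On $\Omega_j$ with $j\neq k$, give it the constant value of $z_k$ in the $j$th setting. ∎

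To improve on this construction we need two properties of $g$. Call $p\in(0,1)$ *fair* if $g(X)$ is unbiased when $X$ has independent Bernoulli$(p)$ coordinates. For $S\subseteq[m]$, let $h_p(S)$ be the conditional entropy of $g(X)$ given $X_S$, and let $\Gamma_S$ be the pointwise stabilizer of $S$.

**Lemma 4.2.** *For all sufficiently large $t$, the following hold.*

1. *$|\Gamma_S|\le|\Gamma|^{1-|S|/m}$ for every $S$.*
2. *There is a distribution on at most two fair values of $p$ such that $\mathbb E_p h_p(S)>1-|S|/m$ for every nonempty proper $S\subset[m]$.*

**Proof.** For (1), put $\tau=(t!)^{1/t}\ge\sqrt2$. The index $|\Gamma|/|\Gamma_S|$ counts the images of $S$ as an ordered tuple. If $S$ meets $i$ terms, the index is $t(t-1)\cdots(t-i+1)\ge\tau^i$, multiplied by one factor for each term met.

For $g^+$, a term met in $j=1,2,3$ inputs has factor $3,6,6$. Together with its $\tau$, it contributes at least $(6\tau)^{j/3}=|\Gamma|^{j/m}$. For $g^-$, the factor is $2$ unless only the negated input is met, when it is $1$. The contribution is then at least $(2\tau)^{j/3}=|\Gamma|^{j/m}$. This proves (1).

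For (2), take any distribution on fair values and put $\psi(S)=\mathbb E_ph_p(S)-1+|S|/m$. This function is $\Gamma$-invariant and vanishes at $\emptyset$ and $[m]$. It is submodular, because $h_p(S)$ is the joint entropy of $(g(X),X_S)$ minus a modular function. For nonempty proper $S$,

$$\psi(S)+\psi(S^c)=\mathbb E_p\,I(X_S;X_{S^c}\mid g(X))>0.\tag{2}$$

Indeed, conditional independence would make both $g^{-1}(0)$ and $g^{-1}(1)$ product sets, so that $g$ would ignore $S$ or $S^c$.

We claim that it suffices to have $\psi>0$ on the nonempty proper $\Gamma$-invariant sets. Assume this holds, but $\psi\le0$ on some nonempty proper set. Then $\psi$ has an inclusion-minimal nonempty minimizer $S\ne[m]$. By submodularity, minimizers are closed under unions and intersections. Hence the distinct images of $S$ under $\Gamma$ are disjoint, and their union is an invariant minimizer. This union must be $[m]$. The minimum is therefore $0$, and $S^c$ is also a minimizer, contrary to (2).

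For $g^+$ the group is transitive, so its fair value of $p$ suffices. For $g^-$ there are two orbits: the set $S_+$ of unnegated inputs and the set $S_-$ of negated inputs. The fairness equation $p^2(1-p)=1-2^{-1/t}$ has roots $p_0=O(t^{-1/2})$ and $p_1=1-O(1/t)$.

At $p_0$, the function $g^-$ differs from $\bigvee_i z_{3i-2}z_{3i-1}$ with probability at most $tp_0^3\to0$. At $p_1$, it differs from $\bigvee_i\bar z_{3i}$ with probability at most $2t(1-p_1)^2\to0$. Thus, for large $t$, we have $\psi(S_+)<0$ at $p_0$ and $\psi(S_-)<0$ at $p_1$. By (2) and continuity, some mixture of $p_0$ and $p_1$ has $\psi(S_+)=\psi(S_-)>0$. ∎

Fix a large $t$ and set

$$w=\lceil\log(2m^3)\rceil,\qquad\beta=2^{-m(w+1)},\qquad K=\lceil4m^2\ln(8/\beta)\rceil,$$

$$\lambda=(1+1/m)K,\qquad q=\lceil8K^2m^2/\beta\rceil.$$

The next lemma is a random coding argument of the kind used for multiple-access channels [6].

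**Lemma 4.3.** *Let $b\to\infty$ and $U=(\lambda|\Gamma|2^b)^{1/m}$. There is a $q$-coloured set $\mathcal F\subseteq\mathcal B^b$, with colour classes of size at most $(1+o(1))U/q$, that has the following property. All but at most $\beta2^b$ vectors $y\in\mathcal B^b$ have $K$ representations $y=g(x_1,\dots,x_m)$ whose $Km$ entries lie in $\mathcal F$ and have distinct colours.*

**Proof.** Assign fair biases to the $b$ coordinates in the proportions given by Lemma 4.2, up to rounding. Let $P$ be the resulting product measure. If $X=(X_1,\dots,X_m)$ consists of independent columns with law $P$, then $g(X)$ is uniform on $\mathcal B^b$.

Call $x=(x_1,\dots,x_m)$ *typical* if every vector of $\mathcal B^m$ occurs among its $b$ rows and

$$\Pr[g(X)=g(x)\mid X_S=x_S]\le2^{-b(1-|S|/m+\delta)}\tag{3}$$

for all nonempty proper $S$. By Lemma 4.2 and the law of large numbers, we can fix $\delta>0$ so that $X$ is typical with probability $1-o(1)$. Taking $S=[m]\setminus\{k\}$ in (3) shows that $UP(x_k)<1$ for typical $x$ and large $b$.

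Put each $v\in\mathcal B^b$ into $\mathcal F$ independently with probability $\min\{1,UP(v)\}$. A *$y$-set* is a set of $m$ columns that has a typical ordering with value $y$. Since all rows occur, it has exactly $|\Gamma|$ such orderings. The number $Z_y$ of $y$-sets in $\mathcal F$ therefore satisfies

$$\mathbb EZ_y=\lambda\Pr[X\text{ is typical}\mid g(X)=y].$$

This is $\lambda-o(1)$ for all but $o(2^b)$ vectors $y$.

By (3), the expected number of pairs of distinct intersecting $y$-sets in $\mathcal F$ is at most

$$\lambda\sum_{\emptyset\ne S\subsetneq[m]}m^m\,U^{m-|S|}\,2^{-b(1-|S|/m+\delta)}=o(1).$$

Here $S$ records the positions of the shared columns in a typical ordering of the second set. For all but $o(2^b)$ vectors $y$, Theorem 3.2 now gives

$$\Pr[Z_y<K]\le e^{-K/(4m^2)}+o(1)\le\beta/8+o(1).$$

Colour $\mathcal F$ uniformly at random. Given $K$ disjoint $y$-sets, a colour repeats among them with probability at most $(Km)^2/q\le\beta/8$. The expected fraction of vectors without the required representations is thus at most $\beta/4+o(1)$. Markov's inequality for this fraction and Chebyshev's inequality for the colour classes finish the proof. ∎

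Shattering requires every labelling. The colours allow a union bound whose size does not depend on $N$. We then cover the exceptional labellings separately, much as Krivelevich, Sudakov and Vu [7] do for covering codes.

**Theorem 4.4.** *There is an absolute constant $C$ such that, for every $t$ and all $n\ge n_0(t)$,*

$$d_{\rm vc}(\mathcal M_n^{(t)})\ge t\log\frac{en^3}{6t}-C\log 2t,\qquad d_{\rm vc}(\mathcal H_n^{(t)})\ge t\log\frac{en^3}{2t}-C\log 2t.$$

**Proof.** Lemma 4.1 gives the bound $m\lfloor\log(n/m)\rfloor$, which suffices for bounded $t$. Fix a large $t$ and let $N\to\infty$. Split $[N]$ into $2m$ nearly equal blocks. Apply Lemma 4.3 to block $i$, obtaining $\mathcal F_i$ and $U_i$. Define $\mu$ and $\pi$ by

$$\mu=24m^2K\ln q=O(m^6\log^2m),\qquad \pi^m=\frac{\mu}{K^{2m}|\Gamma|^{2m-1}}.$$

For large $m$ we have $\mu m^m\le K^{2m}$. Let $\mathcal C\subseteq[q]^{2m}$ contain each word independently with probability $\pi$.

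A *scheme* is an array of colours $c(i,r,k)$, indexed by $[2m]\times[K]\times[m]$, whose entries are distinct for each fixed $i$. There are at most $q^{2m^2K}$ schemes. Given a scheme, choose $r_i\in[K]$ and $\gamma_i\in\Gamma$ for each $i$, with $\gamma_1$ the identity. The $m$ words

$$W_k=\big(c(i,r_i,\gamma_i(k))\big)_{i\in[2m]},\qquad k\in[m],$$

form a *candidate*. There are $K^{2m}|\Gamma|^{2m-1}$ distinct candidates, so the expected number contained in $\mathcal C$ is $\mu$.

Two candidates that share a word have the same $r_i$ for all $i$, and the word has the same index in both. For nonempty $S$, exactly $|\Gamma_S|^{2m-1}$ candidates agree with a given one at all indices in $S$. By Lemma 4.2,

$$\Delta\le\mu\sum_{S\ne\emptyset}|\Gamma_S|^{2m-1}\pi^{m-|S|}\le\mu\sum_S\Big(\frac{\mu}{K^{2m}}\Big)^{1-|S|/m}\le\mu(1+1/m)^m\le e\mu.$$

By Theorem 3.2, the probability that some scheme has no candidate in $\mathcal C$ is at most $q^{2m^2K}e^{-\mu/6}<1/(m+1)$. Using Markov's inequality, we can therefore fix $\mathcal C$ with $|\mathcal C|\le(1+1/m)\pi q^{2m}$ that contains a candidate of every scheme.

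List all columns in $\mathcal F_1\times\dots\times\mathcal F_{2m}$ whose colour word lies in $\mathcal C$. For large $N$, their number is at most

$$(1+2/m)\,\pi\prod_iU_i\le(1+2/m)\big(e^2\mu|\Gamma|2^N\big)^{1/m}.$$

Suppose that no block of $y\in\mathcal B^N$ is exceptional in Lemma 4.3. The colours of the representations of its blocks form a scheme. A candidate in $\mathcal C$ joins these representations into $m$ distinct listed columns. They generate $y$, because each $\gamma_i$ preserves $g$.

It remains to generate the vectors that are exceptional on a given block $i$. Choose $m-1$ disjoint parts of size $\lfloor N/m\rfloor-w$ outside that block, and let the remaining coordinates form the last part. The last part has at most $N/m+(m-1)(w+1)$ coordinates, and only a fraction at most $\beta$ of its labellings is needed. Lemma 4.1 therefore uses at most $m2^{N/m-w}$ columns. Over all $i$, this adds at most $2^{N/m}/m$ columns.

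For large $m$, the full list has at most $(m^7|\Gamma|2^N)^{1/m}$ columns, and it generates all of $\mathcal B^N$. Take $N=\lfloor\log(n^m/(m^7|\Gamma|))\rfloor$ and pad the list to $n$ columns. Stirling's formula gives both bounds. ∎

## 5 The limit of negation

We first prove an extremal theorem for sets of terms, and then reduce the VC dimension to it. The notions below are invariant under complementing a variable, so we use the same letter for a literal and its variable.

Let $H$ be a set of cubic terms on a set $V$ of $R$ variables. Let $F(H)\subseteq\mathcal B^V$ be the set of assignments that satisfy none of them. A conjunction is *null* if it vanishes on $F(H)$.

Replace each variable $a$ by copies $a_1,\dots,a_s$, where $s\ge18$. Let $H[s]$ consist of all terms $a_ib_jc_k$ with $abc\in H$. An assignment to the copies is *clean* if it does not satisfy two terms of $H[s]$ on disjoint sets of copies. At an assignment, a literal is *forced* if at most one of its copies is false. A variable is *free* if neither of its literals is forced. Put $\eta=1/16$.

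**Definition 5.1.** A *witness* for $H$ is a finite measure $\nu$ on the clean assignments such that, for each $abc\in H$, with its literals in any order, and all $i,j,k$:

- **(W1)** $\nu(a_ib_jc_k=1)\le4$.
- **(W2)** $\nu(a_ib_j=1,\ c\text{ forced})\le2+\eta$ and $\nu(a_i=1,\ b\text{ and }c\text{ forced})\le1+\eta$.
- **(W3)** If $ab$ is null, then $\nu(a_ib_j=1,\ c\text{ free})\ge1-\eta$.

**Theorem 5.2.** *If $H$ has a witness, then $|H|\le R^3/2$.*

**Proof.** We show that a triple carries at most four terms, and that the triples carrying four are offset by triples carrying at most two. Assume $H\ne\emptyset$.

*Step 1: two rules.* At a clean assignment, make the forced literals true and give the free variables arbitrary values. The result lies in $F(H)$, since otherwise two disjoint copies of one term would be satisfied. In particular $F(H)\ne\emptyset$: if it were empty, (W3) would supply a clean assignment.

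Call a variable *flexible* if it is free at some clean assignment, and *rigid* otherwise. Call variables, not necessarily distinct, *linked* if they are free at a common clean assignment. Two variables form a *null pair* if some conjunction of a literal of each is null. Two rigid variables are *twins*, written $d\sim d'$, if $d\oplus d'$ is constant on $F(H)$. This is an equivalence relation.

For three distinct variables, let $P\subseteq\mathcal B^3$ be the projection of $F(H)$. The terms of $H$ on these variables are vertices of the cube outside $P$. By the first paragraph, $P$ contains an edge in each flexible direction, and a subcube in each linked set of directions.

Suppose that $abc\in H$ and $ab$ is null. Then:

- **(R1)** The variable $c$ is flexible.
- **(R2)** There are no $c',c''\in\{c,\bar c\}$ for which both $ac'$ and $bc''$ are null.

Indeed, (W3) gives a clean assignment with $a_1b_1=1$ and $c$ free, which proves (R1). If (R2) fails, choose $k\ne l$ with $c'_k=c''_l=1$. Extend $\{a_1,c_k\}$ and $\{b_1,c_l\}$ to two disjoint sets, each containing one copy of every variable. Each set satisfies a term, contrary to cleanness.

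*Step 2: triples with at least four terms.* Any five vertices of the cube contain an edge in each direction. With five terms, (R1) would give $P$ edges in all three directions, although $|P|\le3$. So there are at most four terms.

Up to symmetry, the cube has six sets of four vertices. Two of them are

$$\{dxb,\ dx\bar b,\ d\bar xb,\ \bar dxb\},\qquad\{dxb,\ dx\bar b,\ d\bar xb,\ \bar d\bar xb\}.$$

Both violate (R2), applied to $dxb$ and the null conjunction $db$. The other four are listed below. Flexibility follows from (R1). Rigidity follows from the stated relation, which leaves $P$ no edge in that direction.

| Type | Terms | Relation on $F(H)$ | Rigid | Flexible |
|---|---|---|---|---|
| parity | one parity class | $d\oplus d'\oplus d''$ constant | $d,d',d''$ | none |
| twin | $d\bar d'b,\ d\bar d'\bar b,\ \bar dd'b,\ \bar dd'\bar b$ | $d=d'$ | $d,d'$ | $b$ |
| constant | $dxb,\ dx\bar b,\ d\bar xb,\ d\bar x\bar b$ | $d=0$ | $d$ | $x,b$ |
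| product | $dxb,\ dx\bar b,\ d\bar xb,\ \bar d\bar x\bar b$ | $d=\bar x\bar b$ | $d$ | $x,b$ |

In the product type, $P$ contains all four solutions of $d=\bar x\bar b$. The three with $d=0$ are needed for the flexibility of $x$ and $b$. Without the fourth, $\bar x\bar b$ would be null and (R1) would make $d$ flexible. It follows that $dx$ is the only null conjunction on $\{d,x\}$, and that $x,b$ are neither linked nor a null pair. Moreover, the literal $x$ is forced at every clean assignment where $b$ is free.

*Step 3: triples with few terms.* Let $f(x,y,z)$ be the number of terms on $\{x,y,z\}$ minus three. Thus $f=-3$ when an argument is repeated. We prove four bounds, and in each we may assume that the arguments are distinct.

(a) *If three variables are linked, or are rigid and include two twins, then $f=-3$.*

In the first case, $P$ is the whole cube. In the second, consider a term $abc$ with $a,b$ twins. Either $ab$ is null, or $a=b$ on $F(H)$ and so $ac$ is null. Both contradict (R1).

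(b) *If $d,d'$ are rigid and $d,b$ form a null pair, then $f(d,d',b)\le-1$.*

Choose signs so that $db$ is null. A term containing $db$ would make $d'$ flexible. A term $\bar db\ell$ would make $b\ell$ null and $d$ flexible. So all terms lie in the face $b=0$, and by (R1) no two are adjacent.

(c) *If $b,b'$ are linked and $x,b$ do not form a null pair, then $f(x,b,b')\le-1$.*

The set $P$ contains a face on which $x$ is constant. Three terms in the opposite face would contain an edge in direction $b'$, making $x,b$ a null pair.

(d) *If $(d,x,b)$ and $(d,x,b')$ have constant type with $d$ rigid, then $f(x,b,b')\le-1$.*

By (W1), $\nu(d_1=1)\le16$. For either literal $\ell$ of $x$, each of the $s$ events $\{d_1\ell_j=1,\ b\text{ free}\}$ has measure at least $15/16$. Since $s\ge18$, two of them meet. Hence $F(H)$ has an edge in direction $b$ on which $\ell=1$. Exchanging $x$ and $b$, we see that all four edges of the square on $x,b$ lift to edges of $F(H)$. The same holds for $x,b'$, so these do not form a null pair.

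Now consider the four lifts in the cube on $x,b,b'$. If $b'$ has the same value on all of them, then $P$ contains a face. Three terms in the opposite face would make $x,b'$ a null pair, which is impossible. Otherwise the value of $b'$ changes at least twice around the square, and $|P|\ge6$. This proves (d).

We also need an averaging fact.

(e) *Suppose that $\nu(E)>0$ and each variable in $J$ is free on at least a fraction $\kappa$ of $E$. Then at least $\kappa^{j-1}|J|^j$ tuples in $J^j$ are linked.*

Normalize $\nu$ on $E$. For $b\in J$, choose $u_b:E\to[0,1]$ with mean $\kappa$, supported where $b$ is free. Jensen's inequality gives $\mathbb E(\sum_bu_b)^j\ge(\kappa|J|)^j$. In the expansion, a linked tuple contributes at most $\kappa$ and any other tuple contributes zero.

*Step 4: summation.* Let $V_0$ and $V_1$ be the sets of rigid and flexible variables, and put $D=|V_0|$. When the arguments of $f$ are sets, we sum over their Cartesian product. Then

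$$6|H|-3R^3=f(V_0,V_0,V_0)+3f(V_0,V_0,V_1)+3f(V_0,V_1,V_1)+f(V_1,V_1,V_1).\tag{4}$$

By Step 2, $f\le0$ on $V_1^3$, so we may assume $D>0$.

Let the twin classes have sizes $n_1,n_2,\dots$, and put $\sigma=\sum_{i\ne j}n_in_j^2$. A parity triple uses three different classes, any two of which determine the third. Since $n_in_jn_k\le n_i(n_j^2+n_k^2)/2$, there are at most $\sigma$ ordered parity triples. Exactly $\sum_in_i^3+3\sigma$ triples in $V_0^3$ contain twins. By (a),

$$f(V_0,V_0,V_0)\le\sigma-3\sum_in_i^3-9\sigma\le-3D\sum_in_i^2.\tag{5}$$

For $d\in V_0$, let $T_d$ be the set of flexible variables that form a null pair with $d$, and let $U_d=V_1\setminus T_d$. Write $J_{d,x}=\{b:f(d,x,b)=1\}$. Step 2, (a) and (b) show that $J_{d,x}\subseteq T_d$ for $x\in T_d$, and that $J_{d,d'}\subseteq U_d$ for $d'\sim d$. They also give

$$f(d,V_0,V_1)\le\sum_{d'\sim d}|J_{d,d'}|-D|T_d|,\qquad f(d,V_1,V_1)\le\sum_{x\in T_d}|J_{d,x}|+f(d,U_d,U_d).$$

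For every $d$, the last term of (4) is at most $f(T_d,T_d,T_d)+f(U_d,U_d,U_d)$. Averaging this over $d$ and using (5), we bound (4) by $\sum_{d\in V_0}(A_d+B_d)$, where

$$A_d=3\sum_{x\in T_d}(|J_{d,x}|-D)+\frac{f(T_d,T_d,T_d)}D,$$

$$B_d=3\sum_{d'\sim d}(|J_{d,d'}|-D)+3f(d,U_d,U_d)+\frac{f(U_d,U_d,U_d)}D.$$

*Step 5: $A_d\le0$.* Since $u-D\le u^2/(4D)$ for all $u$, it suffices to prove

$$f(T_d,T_d,T_d)\le-\frac34\sum_{x\in T_d}|J_{d,x}|^2.\tag{6}$$

If $d$ is constant on $F(H)$, all the relevant triples $(d,x,b)$ have constant type, and (d) gives (6).

Otherwise they all have product type. Fix $x\in T_d$ with $J_{d,x}\ne\emptyset$, choose signs so that $dx$ is null, and let $E=\{d_1=1,\ x\text{ forced}\}$. For $b\in J_{d,x}$, both $dxb$ and $dx\bar b$ lie in $H$. By (W2), the parts of $E$ where $b$ or $\bar b$ is forced each have measure at most $1+\eta$. By (W3) and the end of Step 2, the part where $b$ is free has measure at least $1-\eta$. So $b$ is free on a fraction at least $(1-\eta)/(3+\eta)>1/4$ of $E$.

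By (e), at least $|J_{d,x}|^2/4$ ordered pairs $(b,b')$ from $J_{d,x}$ are linked. Inserting $x$ in each of three positions gives three ordered triples, all with $f\le-1$ by (c). No triple is counted twice, because $x$ is its only entry that is linked to neither of the others. This proves (6).

*Step 6: $B_d\le0$.* Choose $d'\sim d$ to maximize $\alpha=|J_{d,d'}|$. We may assume $\alpha>D$. Choose signs so that $d=d'$ on $F(H)$, and let $E=\{d_1\bar d'_1=1\}$. By (W2) and (W3), each $b\in J_{d,d'}$ is free on a fraction at least

$$\kappa=\frac{1-\eta}{5+\eta}=\frac5{27}$$

of $E$. Facts (a), (c) and (e) give $f(d,U_d,U_d)\le-\kappa\alpha^2$ and $f(U_d,U_d,U_d)\le-3\kappa^2\alpha^3$. With $y=\kappa\alpha/D$, we obtain

$$B_d\le3D(\alpha-D)-3\kappa\alpha^2-\frac{3\kappa^2\alpha^3}{D}=\frac{3D^2}{\kappa}\,(y-y^2-y^3-\kappa)\le0,$$

since the maximum of $y-y^2-y^3$ on $[0,\infty)$ is $5/27$. Thus (4) is nonpositive. ∎

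We next find witnesses inside a sample. Passing to many copies of each variable goes back to Erdős [8], and the count of traces below adapts an idea of Alon and Frankl [9]. Ellis and Sudakov [10] combine these devices to study families that generate a power set by disjoint unions.

**Lemma 5.3.** *For every $\varepsilon>0$ there is $\theta\in(0,1)$ such that the following holds for large $n$. Let $G$ be a set of cubic terms whose supports in a sample $\Omega\subseteq\mathcal B^n$ satisfy these conditions.*

- **(G1)** *The supports are distinct.*
- **(G2)** *For $r=1,2,3$, every set of at least $(r+\eta/2)\log n$ points lies in fewer than $n^{3-r-\eta/4}$ supports.*
- **(G3)** *Each support meets at most $\theta n^3$ supports in more than $\theta\log n$ points.*

*Then $|G|\le(3+\varepsilon)n^3/6$.*

**Proof.** Suppose otherwise. By (G2) with $r=3$, every support has at most $4\log n$ points.

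Fix $R$ with $(3+\varepsilon)\binom R3\ge R^3/2+1$. Map $R$ variables independently and uniformly into $[n]$. On average, at least $R^3/2+1$ of their cubic terms are mapped into $G$. Hence some fixed $H$ with $|H|>R^3/2$ is mapped into $G$ with probability at least $\gamma=2^{-2R^3}/(2R^3)$.

Choose $s$ large in terms of $R$, and map all $Rs$ copies independently and uniformly into $[n]$. Let $\mathcal E$ be the event that $H[s]$ is mapped into $G$. Applying Jensen's inequality once for each variable gives $\Pr[\mathcal E]\ge\gamma^{s^R}$. Each point of $\Omega$ induces an assignment to the copies. We discard three parts of $\mathcal E$.

*First part.* Fix $abc\in H$ and $i,j$. Consider the $s$ terms $a_ib_jc_k$ with $k\in[s]$, for which we put $r=2$. Consider also the $s$ terms $a_ib_kc_k$, for which we put $r=1$. Discard the outcomes in which some 300 terms of one such family have at least $(r+\eta/2)\log n$ common points.

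To bound the probability, fix the 300 terms and condition on the image of the first. Its support has at most $n^4$ subsets. By (G2), each other term belongs to $G$ and contains a given subset of the required size with probability at most $2n^{-\eta/4}$, independently. The discarded probability is therefore $O_{R,s}(n^{4-299/64})=o(1)$.

In the remaining outcomes, at most

$$\frac{(r+\eta/2)\log n}{1-600/s}\le(r+\eta)\log n\tag{7}$$

points satisfy all but at most two terms of the family. This follows by averaging over its subsets of size 300.

*Second part.* Suppose that $abc\in H$ and $ab$ is null. On $\mathcal E$, the support $W$ of $a_ib_j$ is covered by the supports of one copy of $H$, so $|W|\le8R^3\log n$. Discard the outcomes in which $c$ is free at fewer than $(1-\eta/2)\log n$ points of $W$.

Condition on the images of $a_i$ and $b_j$. At a point where $c$ is not free, its copies have one of $2s+2$ patterns. In a discarded outcome there are consequently at most $(2s+3)^{|W|}n^{(1-\eta/2)s}$ possibilities for the traces of $c_1,\dots,c_s$ on $W$. On $\mathcal E$, these traces determine the images of the copies, by (G1). The probability is at most

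$$n^{8R^3\log(2s+3)-\eta s/2},$$

which is $o(1)$ when $s$ is large enough. There are only boundedly many choices of $abc,i,j$.

*Third part.* Discard the outcomes in which two terms of $H[s]$ on disjoint sets of copies have more than $\theta\log n$ common points. Put $\Lambda=2R^3s^3\ge|H[s]|$. By (G3), the discarded probability is at most $6\theta\Lambda^2$. Choose $\theta$ so that $6\theta\Lambda^2\le\gamma^{s^R}/2$ and $\theta\Lambda^2\le\eta/2$.

For large $n$, some outcome in $\mathcal E$ survives. In it, at most $(\eta/2)\log n$ points induce assignments that are not clean. Give every other point mass $1/\log n$. The induced measure satisfies (W1) by the bound on supports, (W2) by (7), and (W3) by the second part. This contradicts Theorem 5.2. ∎

Finally, we show that most labellings of a large shattered sample draw almost all their terms from such a set $G$. The deletion procedure is in the spirit of Kleitman and Winston [11].

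**Theorem 5.4.** *For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for every $t$ and all $n\ge n_0(t,\varepsilon)$,*

$$d_{\rm vc}(\mathcal H_n^{(t)})\le t\log\frac{(3+\varepsilon)en^3}{6t}+C_\varepsilon\log 2t.$$

**Proof.** Take $\theta$ from Lemma 5.3, fix $t$, and let $n\to\infty$. Let $\Omega$ be a shattered sample of size $N$. We may assume $2^N\ge n^{3t-1}$. Keep one term for each distinct support. Every $Y\subseteq\Omega$ is then the union of the supports of a set $\Phi_Y$ of at most $t$ kept terms.

While (G2) fails for some $r$ and some set $Q$, delete all terms whose supports contain $Q$. For each $r$ there are at most $2n^{r+\eta/4}$ rounds, and each such $Q$ lies in a fraction at most $n^{-r-\eta/2}$ of the sets $Y$. Thus only $o(2^N)$ of the sets $\Phi_Y$ use a deleted term. All remaining supports have at most $4\log n$ points.

Next, while (G3) fails at a support $Q$, set aside all terms whose supports meet $Q$ in more than $\theta\log n$ points. There are at most $2/\theta$ rounds, so the union $Z$ of these sets $Q$ has at most $(8/\theta)\log n$ points. Let $G'$ consist of the terms set aside, and $G$ of those that remain. Lemma 5.3 gives $|G|\le\rho$, where $\rho=(3+\varepsilon)n^3/6$.

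The support of each term in $G'$ has a trace of more than $\theta\log n$ points on $Z$. A uniformly random $Y$ therefore contains at most $2n^{3-\theta}$ of these traces on average, counted with multiplicity. By Markov's inequality, all but $o(2^N)$ sets $Y$ contain at most $n^{3-\theta/2}$ of them.

Among these sets $Y$, we count those with $|\Phi_Y\cap G'|\ge M$, where $M=\lceil20/\theta^2\rceil$. Specify $Y\cap Z$, then $M$ terms of $G'$, and then the other terms. The count is at most

$$n^{8/\theta}\,n^{(3-\theta/2)M}\,(2n^3)^{t-M}\le2^tn^{3t-2}=o(2^N).$$

Consequently,

$$(1-o(1))2^N\le\sum_{j=0}^{\min(M,t)}(2n^3)^j\sum_{i=0}^{t-j}\frac{\rho^i}{i!}\le(1+o(1))(M+1)(4t)^M\frac{\rho^t}{t!}.$$

The constant $M$ depends only on $\varepsilon$. Taking logarithms and using $t!\ge(t/e)^t$ proves the theorem. ∎

Combining (1) with Theorems 4.4 and 5.4 answers our question.

**Theorem 5.5.** *There are an absolute constant $C$ and a sequence $\varepsilon_t\to0$ such that, for every $t$ and all $n\ge n_0(t)$,*

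$$\Big|d_{\rm vc}(\mathcal H_n^{(t)})-t\log\frac{en^3}{2t}\Big|\le\varepsilon_tt,\qquad\Big|d_{\rm vc}(\mathcal M_n^{(t)})-t\log\frac{en^3}{6t}\Big|\le C\log 2t.$$

*In particular, in this range,*

$$d_{\rm vc}(\mathcal H_n^{(t)})-d_{\rm vc}(\mathcal M_n^{(t)})=(\log_23+o(1))\,t\qquad(t\to\infty).$$

One can implement negation by appending the $n$ complemented columns to the data and then using a monotone DNF. Theorem 5.5 shows that these columns add much less capacity than $n$ unrestricted new features would. Up to $o(t)$ in the VC dimension, allowing negation is equivalent to multiplying the number of features by $3^{1/3}\approx1.44$.

## 6 Conclusion

For LAD classifiers with $t$ cubic terms and many features, negation adds asymptotically $\log_23$ to the VC dimension per term, and one negated literal in each term achieves this gain. We have not estimated $n_0(t)$, so the result does not cover $t$ growing as a power of $n$. The proof of Theorem 5.2 uses the geometry of the three-dimensional cube. We leave open the corresponding constant for terms of degree four and higher.
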